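\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage[paper=a4paper,top=2cm,left=2cm,right=2cm,foot=1cm,bottom=4cm]{geometry}

\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\K}{{\mathbb K}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Cor}[Thm]{Corollary}

\begin{document}

\title{The Identifiable Ranks of Quaternion and Real Matrix Completion Agree to First Order on Every Mask}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how much quaternion multiplication helps to determine the missing entries of a low rank matrix. The identifiable rank of a mask is the largest $r$ such that the observed entries locally determine a generic matrix of rank $r$. Over the quaternions, it is the threshold for generic local recovery by the low rank quaternion decomposition algorithm. We prove that if the quaternion identifiable rank of a mask is $r\ge 2$, then its real identifiable rank lies between $r-6\sqrt{r\ln r}$ and $r$. The mask is arbitrary, and the bound does not depend on the size of the matrix. The same bound holds with the quaternions replaced by any finite dimensional associative real algebra with identity. The two ranks need not be equal: for each $r\ge3$ we give a mask on which rank $r$ is identifiable over the quaternions but not over the real or complex numbers. As an application, the real identifiable rank $\rho$ can be approximated within $O(\sqrt{\rho\ln\rho}+1)$ in deterministic polynomial time.
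\end{abstract}

\section{Introduction}

Quaternion models of color images go back to Sangwine \cite{Sa96} in 1996. In 2019, Jia, Ng and Song \cite{JNS19} proved an exact recovery theorem for quaternion matrix completion with random samples. See also \cite{CN22}. In 2020, Chen, Qi, Zhang and Xu \cite{CQZX20} introduced the low rank quaternion decomposition (LRQD) algorithm. It fits a product $AB$ of quaternion matrices to the data on an arbitrary set $\Omega$ of observed positions, which we call a mask. Their analysis concerns convergence to stationary points. It does not say for which ranks a given mask determines the missing entries, or whether quaternion multiplication raises this range of ranks.

The second question is a fair comparison, because a quaternion matrix of rank $r$ has as many real parameters as four real matrices of rank $r$. But it is not settled by counting parameters. For real and complex matrices, Singer and Cucuringu \cite{SC10} showed that local determination is a rigidity property of the bipartite graph $\Omega$; see also \cite{KNN16, KTT15}. Bernstein \cite{Be17} described this property in rank two. No such description is known in general, and the natural counting conditions are insufficient from rank two on \cite{BDGGL24}.

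A quaternion acts as a $2\times2$ complex block, so our question compares matrices with block entries and matrices with scalar entries. The closest earlier work is that of Brakensiek, Chen, Dhar and Zhang \cite{BCDZ25}. They gave a deterministic test for masks which uses explicit blocks in place of generic scalars. They proved that it is exact if a conjecture of Mason on matroid products holds. Tyomkyn \cite{Ty26} has recently disproved that conjecture. General comparisons between commutative and noncommutative rank \cite{FR04, BJP18} estimate the rank of a Jacobian up to a factor, which does not decide whether it is injective. We know of no earlier result showing that blocks cannot raise the identifiable rank by a constant factor.

In this paper, we prove such a result. Let $\rho_\K(\Omega)$ be the largest $r$ for which some matrix of rank $r$ over an algebra $\K$ is determined to first order by its entries on $\Omega$ (Definition \ref{d1}). As in \cite{CQZX20}, the quaternions are denoted by $\Q$.

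\begin{Thm}\label{main}
Let $\K$ be $\Q$, or any finite dimensional associative real algebra with identity. Let $\Omega$ be any mask with $r=\rho_\K(\Omega)\ge2$. Then
\begin{equation}\label{e0}
r-6\sqrt{r\ln r}\ \le\ \rho_\R(\Omega)\ \le\ r .
\end{equation}
Moreover, if $1\le q\le r-6\sqrt{r\ln r}$, then almost every real matrix of rank $q$ is the only real matrix of rank at most $q$ with its entries on $\Omega$.
\end{Thm}

Thus $\rho_\Q/\rho_\R\to1$ as $\rho_\Q\to\infty$, uniformly over all masks of all sizes. Dual quaternions, reduced biquaternions and Clifford algebras are covered with the same constant. The lower bound is asymptotic in nature: it is positive only for $r\ge189$.

We add three results. First, $\rho_\Q(\Omega)$ is exactly the threshold for local recovery of generic data by the LRQD algorithm. Second, for every $r\ge3$ there is a mask with $\rho_\Q\ge r>\rho_\R$, so that some error term in (\ref{e0}) is necessary. Third, a test of the kind used in \cite{BCDZ25} approximates $\rho_\R$ to first order in deterministic polynomial time, without any conjecture.

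The next section fixes the definitions. Section 3 treats the LRQD algorithm and the separating masks. In Section 4, we replace blocks by scalars in a system of subspace constraints, and show that a small loss of rank leaves only a very small kernel. In Section 5, we remove this kernel altogether by compressing a smallest counterexample. Unique completion and the deterministic test are treated in Section 6. Section 7 contains some concluding remarks.

\section{Preliminary}

\subsection{The Identifiable Rank}

Let $\Omega\subseteq\{1,\dots,m\}\times\{1,\dots,n\}$. The matrix $Z_\Omega$ agrees with $Z$ on $\Omega$ and is zero elsewhere. We write $\Omega_i$ for the set of columns observed in row $i$. A \emph{line} is a row or a column. Let $\K$ be a nonzero finite dimensional associative real algebra with identity.

\begin{Def}\label{d1}
A \emph{pair of rank $r$} consists of a left invertible $A\in\K^{m\times r}$ and a right invertible $B\in\K^{r\times n}$. It is \emph{regular} for $\Omega$ if no nonzero element of
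$$\TT(A,B)=\{PB+AQ: P\in\K^{m\times r},\ Q\in\K^{r\times n}\}$$
vanishes on $\Omega$. The \emph{identifiable rank} $\rho_\K(\Omega)$ is the largest rank of a regular pair, and is $0$ if there is none.
\end{Def}

Deleting columns of $A$ or rows of $B$ makes $\TT(A,B)$ smaller. Hence there are regular pairs of all ranks up to $\rho_\K(\Omega)$. A regular real pair is regular over $\K$, as one sees by expanding in a basis of $\K$. Therefore $\rho_\R\le\rho_\K$.

For $\K=\R,\C,\Q$, the space $\TT(A,B)$ is the tangent space at $AB$ of the manifold of rank $r$ matrices. A \emph{flex} is a solution $(P,Q)$ of
\begin{equation}\label{flex}
P_iB_j+A_iQ_j=0\qquad\hbox{for all }(i,j)\in\Omega ,
\end{equation}
where $A_i,P_i$ are rows and $B_j,Q_j$ are columns. It is \emph{trivial} if $P=A\Gamma$ and $Q=-\Gamma B$ for some matrix $\Gamma$. This is equivalent to $PB+AQ=O$. So a pair is regular if and only if all its flexes are trivial. This says that the linear system (\ref{flex}) has the largest conceivable rank. Consequently, if one pair of rank $r$ is regular, then almost every pair of rank $r$ is regular. For the same reason, $\rho_\R=\rho_\C$. ``Almost every matrix of rank $r$'' means $AB$ for almost every $(A,B)$.

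\subsection{Block Pairs}

A \emph{block pair} of type $(d,e)$ and rank $r$ consists of complex matrices $A\in\C^{dm\times dr}$ and $B\in\C^{er\times en}$ of full rank. Now $A_i$ is the $i$th group of $d$ rows, and $B_j$ is the $j$th group of $e$ columns. Flexes, trivial flexes and regularity are defined by (\ref{flex}), with $P$, $Q$ and $\Gamma$ of the appropriate sizes. These definitions also make sense when $A$ and $B$ come from pairs of different types and ranks. An ordinary complex pair has type $(1,1)$.

\begin{Lem}\label{l0}
If $\rho_\K(\Omega)=r\ge1$, then $\Omega$ has a regular block pair of rank $r$ and some type $(d,e)$.
\end{Lem}
\begin{proof}
A regular pair $(A,B)$ over $\K$ stays regular over $\K_\C=\K\otimes_\R\C$. Let $I$ be a minimal nonzero two-sided ideal of $\K_\C$. It is a simple module over $\K_\C\otimes_\C\K_\C^{\rm op}$, hence a tensor product of a simple left module and a simple right module. Thus we may identify $I$ with $\C^{d\times e}$ in such a way that $axb=\varphi(a)x\psi(b)$, where $\varphi$ and $\psi$ are unital matrix representations. Apply them entrywise. Then $\varphi(A)$ is left invertible and $\psi(B)$ is right invertible. Taking $P$ and $Q$ with entries in $I$ in Definition \ref{d1} shows that $(\varphi(A),\psi(B))$ is regular.
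\end{proof}

For $\K=\Q$, this is the usual complex representation, with $d=e=2$.

Complex matrices are called \emph{generic} if their entries are algebraically independent over the rational numbers. Several generic matrices in one argument are always taken to be jointly generic. We use the following facts about block pairs of a fixed type and rank $r$.

\begin{itemize}
\item[(F1)] If some pair is regular, then every generic pair is regular.
\item[(F2)] If some pair is regular, then every line contains at least $r$ observed positions. Otherwise, a nonzero $P_i$ or $Q_j$ on that line alone gives a nontrivial flex.
\item[(F3)] For a generic pair, on a fully observed rectangle with at least $r$ rows and $r$ columns, every flex agrees with a unique trivial flex. Indeed, any $r$ blocks $A_i$ form an invertible matrix. This gives $Q_j=-\Gamma B_j$ on the rectangle, and then $P_i=A_i\Gamma$.
\item[(F4)] Regularity of generic pairs is preserved by observing more positions, and by adding a line with at least $r$ observed positions. The reason is that the flex on such a line is determined by the flex on the other lines.
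\end{itemize}

\section{The LRQD Algorithm and the Identifiable Rank}

Let $D\in\Q^{m\times n}$ and $\lambda>0$. Given $(A,B)$, put $R=(AB-D)_\Omega$ and $X=AB-R$. One step of the LRQD algorithm \cite{CQZX20} minimizes $\|AB-X\|_F^2$ first in $A$ and then in $B$, each time with a proximal term of weight $\lambda$. The result is
\begin{equation}\label{alg}
\begin{array}{rl}
A_+&=A-RB^*(BB^*+\lambda I)^{-1},\\[2pt]
B_+&=B-(A_+^*A_++\lambda I)^{-1}A_+^*\left[R+(A_+-A)B\right].
\end{array}
\end{equation}
The following proposition is proved by a standard error bound argument. It explains what $\rho_\Q$ means for this algorithm.

\begin{Prop}\label{p1}
Let $(A^\#,B^\#)$ be a quaternion pair of rank $r$, and let $D=A^\#B^\#$.

(1) If the pair is regular, then $A^{(k)}B^{(k)}\to D$ R-linearly from every initial point sufficiently close to it. If $r\le\rho_\Q(\Omega)$, this applies to almost every pair.

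(2) If $r>\rho_\Q(\Omega)$, then for almost every pair there are fixed points $(A,B)$ of (\ref{alg}) arbitrarily close to it with $(AB)_\Omega=D_\Omega$ and $AB\ne D$.
\end{Prop}
\begin{proof}
(1) Let $(A,B)$ lie in a small neighborhood of $(A^\#,B^\#)$. The letter $c$ denotes constants that are uniform there. Put $E=AB-D$, $Q=A^\dagger E$ and $P=(I-AA^\dagger)EB^\dagger$, where $\dagger$ is the Moore--Penrose inverse. Since $D=DD^\dagger D$,
$$E-(PB+AQ)=-(I-AA^\dagger)ED^\dagger E(I-B^\dagger B)=O(\|E\|_F^2).$$
Regularity gives $\|Z\|_F\le c\|Z_\Omega\|_F$ on $\TT(A,B)$. Hence $\|E\|_F\le c\|R\|_F$. In the real inner product,
$$\|R\|_F^2=\langle R,E\rangle=\langle RB^*,P\rangle+\langle A^*R,Q\rangle+O(\|R\|_F^3).$$
Therefore $\|R\|_F\le c(\|RB^*\|_F+\|A^*R\|_F)$. Let $\Delta$ be the length of the step (\ref{alg}). By (\ref{alg}), we obtain $\|R\|_F\le c\Delta$ and $\Delta\le c\|R\|_F$. The two proximal minimizations give $\|R_+\|_F^2\le\|R\|_F^2-\lambda\Delta^2$. So the residual contracts by a fixed factor and the steps are bounded by a geometric sequence. If the initial point is close enough, the iterates never leave the neighborhood, and $E\to O$ R-linearly.

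(2) Near almost every pair, the map $(A,B)\mapsto(AB)_\Omega$ has constant rank. Its fiber is then a manifold whose tangent vectors are the flexes. Some flex is nontrivial, so $AB$ is not locally constant on the fiber. Each point of the fiber has $R=O$ and is fixed by (\ref{alg}).
\end{proof}

We next show that $\rho_\Q$ can exceed $\rho_\R$. We use the classical fact that the theorem of Pappus fails over a noncommutative division ring. That theorem is a known source of dependence in non-generic frameworks \cite{LS13}. Here the mask itself produces the configuration from generic factors.

\begin{Thm}\label{t1}
For every $r\ge3$, there is a mask of size $(r+26)\times(r+15)$ with $\rho_\Q\ge r>\rho_\R=\rho_\C$. It has a regular quaternion pair of rank $r$ whose product is a pure quaternion matrix.
\end{Thm}
\begin{proof}
First let $r=3$. The $18$ columns are named $c_k$, $z_k$, $x_{kl}$ and $y_{kl}$, where $k,l\in\{1,2,3\}$ and $k\neq l$. Eight rows $g,h,u_1,u_2,u_3,v_1,v_2,v_3$ are observed in $c_1,c_2,c_3$. Column $x_{kl}$ is observed in rows $g$ and $u_k$. Column $y_{kl}$ is observed in rows $h$ and $v_l$. Consider the seven triples of columns
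$$\{x_{kl},y_{kl},z_t\}\ \hbox{ with }\{k,l,t\}=\{1,2,3\},\qquad\hbox{and}\qquad\{z_1,z_2,z_3\}.$$
For each triple, add three rows, each observed in that triple and in $c_1$. There are $29$ rows in all.

Let $\K=\C$ or $\Q$. Suppose that any three columns of $B$ are independent, and that the three rows of $A$ added for each triple are independent. After subtracting a unique trivial flex, we have $Q_{c_1}=Q_{c_2}=Q_{c_3}=0$. Then $P_i=0$ on the first eight rows. For a triple $J$, write $B_{c_1}=\sum_{j\in J}B_j\omega_j$, where all $\omega_j\ne0$. The equations in the three rows of $J$ determine their $P_i$, and they are solvable if and only if
\begin{equation}\label{junction}
\sum_{j\in J}Q_j\omega_j=0 .
\end{equation}
Suppose further that $\ker A_g\cap\ker A_{u_k}=\xi_k\K$ and $\ker A_h\cap\ker A_{v_l}=\eta_l\K$, where
$$(\xi_1\ \xi_2\ \xi_3)=\begin{pmatrix}1&0&1\\0&1&\alpha\\0&0&0\end{pmatrix},\qquad
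(\eta_1\ \eta_2\ \eta_3)=\begin{pmatrix}0&1&1\\0&1&1\\1&1&\beta\end{pmatrix}.$$
Such rows exist for all $\alpha,\beta\in\K$. A generic complex pair has this form after a change of basis in $\C^3$. The remaining equations say that $Q_{x_{kl}}\in\xi_k\K$ and $Q_{y_{kl}}\in\eta_l\K$. So the first six relations (\ref{junction}) determine these vectors from the $Q_{z_t}$, and they require exactly that
$$Q_{z_t}\in(\xi_k\K+\eta_l\K)\cap(\xi_l\K+\eta_k\K)=\zeta_t\K,\qquad
(\zeta_1\ \zeta_2\ \zeta_3)=\begin{pmatrix}1&1&0\\ \alpha+\beta-\alpha\beta&\alpha&1\\ \beta&\beta\alpha&1\end{pmatrix}.$$
By the seventh relation, there is a nontrivial flex if and only if $\zeta_1,\zeta_2,\zeta_3$ are right linearly dependent. Since $\zeta_1-\zeta_2=(0,\beta-\alpha\beta,\beta-\beta\alpha)^\top$, this happens if and only if $\alpha\beta=\beta\alpha$. Hence $\rho_\C<3$, while $\alpha=\ii$ and $\beta=\jj$ give a regular quaternion pair.

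In this pair, $B$ may be taken real. For each $i$, the three real linear equations ${\rm Re}(qA_i)=0$ have a nonzero solution $q\in\Q$. Replacing $A_i$ by $qA_i$ preserves regularity and makes $AB$ pure.

To pass from $r$ to $r+1$, add a fully observed row and column, as in the cone construction of \cite{KNN16}. If $(A,B)$ is regular, then so is $(\ii\oplus A,1\oplus B)$. On the other hand, a generic complex pair of rank $r+1$ can be brought to the form $(1\oplus A',1\oplus B')$. For this, we change the basis, scale the new row, and subtract multiples of the new lines from the other lines. These operations fix every matrix that is zero on the two new lines. So a nonzero element of $\TT(A',B')$ vanishing on the old mask shows that the new pair is not regular.
\end{proof}

\section{From Blocks to Scalars in A System of Subspace Constraints}

In this section, $L$ is a complex vector space of dimension $h$, and $W_1,\dots,W_m$ are arbitrary subspaces. For a subspace $M\subseteq L$, put
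$$f(M)=\sum_{i=1}^m\dim\big((M+W_i)/W_i\big).$$
For row vectors $x_1,\dots,x_m\in\C^{1\times p}$ and $J\subseteq\{1,\dots,m\}$, let
\begin{equation}\label{ker}
K_J(x)=\{v\in L^p:\ x_iv\in W_i\hbox{ for all }i\notin J\},\qquad \kappa_J=\min_x\dim K_J(x),
\end{equation}
where $x_iv=\sum_a x_{ia}v_a$. We call $i$ \emph{critical} if $\kappa_{\{i\}}>\kappa_\emptyset$. Our aim is to bound $\kappa_\emptyset$ and the number of critical indices.

The first lemma is a version of operator scaling \cite{Ki94, Gu04}. We include a proof of the form that we need.

\begin{Lem}\label{l1}
Let $s$ be a positive integer. Suppose that $f(M)>s\dim M$ for every nonzero subspace $M$. Then $L$ has an inner product such that $\sum_i\Pi_i\succeq sI$, where $\Pi_i$ is the orthogonal projector with kernel $W_i$.
\end{Lem}
\begin{proof}
Let $L=\C^h$, and let $R_i$ be a matrix of full row rank with kernel $W_i$. For Hermitian $H\succeq I$, define
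$$F(H)=\sum_i\ln\det(R_iHR_i^*)-s\ln\det H.$$
Write $H=U{\rm diag}(t_1,\dots,t_h)U^*$ with $U$ unitary and $t_1\ge\dots\ge t_h\ge t_{h+1}=1$.

Fix a unitary matrix $U_0$, and let $M_k$ be the span of its first $k$ columns. Choose a column basis $J_i$ of $R_iU_0$ greedily from the left. Then $\sum_i|J_i\cap\{1,\dots,k\}|=f(M_k)$. For $U$ near $U_0$, the minors of $R_iU$ on $J_i$ stay away from zero. By the Cauchy--Binet formula, $\ln\det(R_iHR_i^*)\ge\sum_{j\in J_i}\ln t_j-c$. Hence
$$F(H)\ge\sum_{k=1}^h\big(f(M_k)-sk\big)\ln\frac{t_k}{t_{k+1}}-mc\ \ge\ \ln t_1-mc .$$
The unitary group is compact, so one constant $c$ serves for all $U$. Thus $F$ has a minimizer $H$ on $\{H\succeq I\}$.

For $Z\succeq O$ and $\tau\ge0$, the matrix $H^{1/2}(I+\tau Z)H^{1/2}$ is feasible. Differentiating at $\tau=0$ gives $\tr\, Z(\sum_i\Pi_i-sI)\ge0$, where
$\Pi_i=H^{1/2}R_i^*(R_iHR_i^*)^{-1}R_iH^{1/2}$.
This is the orthogonal projector with kernel $H^{-1/2}W_i$. Transporting the inner product by $H^{1/2}$ finishes the proof.
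\end{proof}

The next lemma is the central estimate. It is related in spirit to moment bounds for random matrices with matrix coefficients \cite{HT99}. We expand a kernel vector along sequences of distinct constraints, which makes the second moment easy to compute.

\begin{Lem}\label{l2}
Let $p$ and $\ell$ be positive integers and $s=p+2\ell$. Suppose that $\sum_i\Pi_i\succeq sI$ as in Lemma \ref{l1}. Let $J$ contain each index independently with probability $1/(s^2+1)$. Then
$$\E\,\kappa_J\le2ph\exp(-\ell^2/s).$$
\end{Lem}
\begin{proof}
Let the $x_{ia}$ be uniform on the unit circle, independent of each other and of $J$. Put $\theta=s^{-2}$ and define $p\times p$ matrices
$$G_i=I\quad(i\in J),\qquad G_i=I-(1+\theta)x_i^*x_i\quad(i\notin J).$$
They are independent and identically distributed. As $i\in J$ with probability $\theta/(1+\theta)$, we have $\E G_i=O$ and
\begin{equation}\label{cov}
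\E\,(G_i)_{ab}\overline{(G_i)_{a'b'}}=\theta\,\delta_{ab}\delta_{a'b'}+(1+\theta)\,\delta_{aa'}\delta_{bb'}(1-\delta_{ab}).
\end{equation}
Identify $L^p$ with $\C^p\otimes L$. Every $v\in K_J(x)$ satisfies
\begin{equation}\label{fix}
(G_i\otimes\Pi_i)v=(I\otimes\Pi_i)v\qquad\hbox{for all }i .
\end{equation}

(1) We first construct an operator that fixes $K_J(x)$. For a sequence $\vu=(i_1,\dots,i_k)$ of distinct indices with $k<\ell$, put
$$E_\vu=\sum_{i\notin\vu}\Pi_i\succeq(s-k)I .$$
By (\ref{fix}), $v=\sum_{i\notin\vu}(G_i\otimes E_\vu^{-1}\Pi_i)v$. Define $C_\emptyset=I$ and $C_{(\vu,i)}=C_\vu E_\vu^{-1}\Pi_i$ for $i\notin\vu$. Substituting $\ell$ times, we get $Yv=v$, where
$$Y=\sum_{|\vu|=\ell}G_{i_1}\cdots G_{i_\ell}\otimes C_\vu .$$
Therefore $\kappa_J\le\dim K_J(x)\le\|Y\|_F^2$. Also, $\sum_{i\notin\vu}C_{(\vu,i)}C_{(\vu,i)}^*=C_\vu E_\vu^{-1}C_\vu^*$. Taking traces and using induction,
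\begin{equation}\label{cbound}
\sum_{|\vu|=\ell}\|C_\vu\|_F^2\le\frac{h}{s(s-1)\cdots(s-\ell+1)} .
\end{equation}

(2) We now estimate $\E\|Y\|_F^2$. Since the $G_i$ are independent and centered, two sequences contribute only if one is a permutation of the other. For a permutation $\pi$ of $\{1,\dots,\ell\}$, put
$$w(\pi)=\E\,\tr\big(G_1\cdots G_\ell\,(G_{\pi(1)}\cdots G_{\pi(\ell)})^*\big).$$
By (\ref{cov}), $w(\pi)\ge0$. For each fixed $\pi$, apply the Cauchy--Schwarz inequality to the sum over $\vu$. This gives
\begin{equation}\label{second}
\E\|Y\|_F^2\le\sum_\pi w(\pi)\cdot\sum_{|\vu|=\ell}\|C_\vu\|_F^2 .
\end{equation}

Expand $w(\pi)$ in matrix entries. Dropping the factor $1-\delta_{ab}$ in (\ref{cov}) can only increase the sum. For each of the $\ell$ matrices, choose one of the two terms in (\ref{cov}). Suppose that the first term is chosen for a given set of $j$ matrices. They then act as identity matrices in both products. The other $k=\ell-j$ matrices appear in the second product in some relative order $\sigma$. Each permutation $\sigma$ of $\{1,\dots,k\}$ comes from $\ell!/k!$ permutations $\pi$.

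Put $\sigma(0)=0$ and $\sigma(k+1)=k+1$. The contribution of this choice is $\theta^j(1+\theta)^k$ times the number of $(a_0,\dots,a_k)\in\{1,\dots,p\}^{k+1}$ such that
$$a_{\sigma(t)}=a_{\sigma(t+1)-1}\qquad(t=0,\dots,k).$$
This number is $p^{c(\tau)}$, where $c(\tau)$ counts the cycles of the permutation $\tau:\sigma(t)\mapsto\sigma(t+1)-1$ of $\{0,\dots,k\}$. The permutation $\tau$ determines $\sigma$ recursively. The sum of $p^{c(\tau)}$ over all permutations of $k+1$ objects is $p(p+1)\cdots(p+k)$. Consequently,
\begin{align*}
\sum_\pi w(\pi)&\le\sum_{j=0}^\ell\binom{\ell}{j}\frac{\ell!}{(\ell-j)!}\,\theta^j(1+\theta)^{\ell-j}\,p(p+1)\cdots(p+\ell-j)\\
&\le\exp(\theta\ell^2+\theta\ell)\,p(p+1)\cdots(p+\ell)\ \le\ 2p(p+1)\cdots(p+\ell),
\end{align*}
because $\theta\ell\le\theta\ell^2\le1/4$. With (\ref{cbound}) and (\ref{second}), we obtain
$$\E\,\kappa_J\le2ph\prod_{j=1}^\ell\frac{p+j}{p+\ell+j}\le2ph\Big(1-\frac\ell s\Big)^\ell\le2ph\exp(-\ell^2/s).$$
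\end{proof}

\begin{Thm}\label{t2}
Let $p,\ell\ge1$ and $r=p+2\ell+1$. For any matrices $X_1,\dots,X_m\in\C^{d\times dr}$, put
$$\delta=\dim\{v\in L^{dr}:X_iv\in W_i^d\hbox{ for all }i\},\qquad
\beta=\frac{p\delta}{d}+2ph\exp(-\ell^2/r).$$
Then $\kappa_\emptyset\le\beta$, and at most $r^2\beta$ indices are critical.
\end{Thm}
\begin{proof}
Counting unknowns and equations for $v\in M^{dr}$ gives
\begin{equation}\label{count}
\delta\ge d\big(r\dim M-f(M)\big)\qquad\hbox{for every subspace }M .
\end{equation}
Put $s=r-1$. Among the maximizers of $s\dim M-f(M)$, let $M_0$ have the largest dimension. The maximum is nonnegative, so (\ref{count}) gives $\dim M_0\le\delta/d$. For $M\supsetneq M_0$, we have
$$\sum_i\dim\big((M+W_i)/(M_0+W_i)\big)=f(M)-f(M_0)>s\dim(M/M_0).$$
Thus Lemmas \ref{l1} and \ref{l2} apply to $L/M_0$ and the images of the $W_i$. Reduction modulo $M_0$ maps $K_J(x)$ into the corresponding space for the quotient. The kernel of this map lies in $M_0^p$. Hence $\E\,\kappa_J\le\beta$ for the random set $J$ of Lemma \ref{l2}.

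Choose $x$ that attains all the finitely many minima in (\ref{ker}). For each critical $i\in J$, take a vector in $K_{\{i\}}(x)\setminus K_\emptyset(x)$. These vectors lie in $K_J(x)$. They are independent modulo $K_\emptyset(x)$, since each violates a constraint that all the others satisfy. So, if there are $N_c$ critical indices, then
$$\kappa_\emptyset+\frac{N_c}{s^2+1}\le\E\,\kappa_J\le\beta .$$
Since $s^2+1\le r^2$, both conclusions follow.
\end{proof}

\section{Comparison of the Identifiable Ranks}

In the next three lemmas, we fix a type $(d,e)$ and positive integers $p,\ell,r$ with $r=p+2\ell+1$. We put $\mu=\exp(-\ell^2/r)$. A mask is called \emph{block regular} if it has a regular block pair of type $(d,e)$ and rank $r$.

Let $\Omega$ be block regular. Let $(A,B)$ be a generic ordinary complex pair of rank $p$, and let $\Phi$ be its space of flexes. We call row $i$ \emph{passive} if for every $(P,Q)\in\Phi$ there is $\Gamma\in\C^{p\times p}$ such that
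\begin{equation}\label{passive}
Q_j=-\Gamma B_j\qquad\hbox{for all }j\in\Omega_i .
\end{equation}
By (F2), $\Gamma$ is then unique and $P_i=A_i\Gamma$. Thus a passive row defines a linear map $\Phi\to\C^{p\times p}$. Passive columns and their maps are defined symmetrically, by requiring $P_i=A_i\Gamma$ for all rows $i$ observed in the column. All other lines are \emph{active}.

We will use the following instance of (\ref{ker}), which we call the \emph{row system} of $B$:
\begin{equation}\label{rowsys}
\begin{array}{l}
L=\C^{1\times n}/(\hbox{row space of }B),\\[2pt]
W_i=\{[y]:\ y\hbox{ agrees on }\Omega_i\hbox{ with a vector in the row space of }B\}.
\end{array}
\end{equation}
A matrix $Q$ is part of a flex of $(A,B)$ if and only if the classes of its rows form an element of $K_\emptyset(A)$. The \emph{column system} of $A$ is defined symmetrically. Both definitions extend to block matrices.

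\begin{Lem}\label{l3}
A block regular mask with $N=m+n$ lines has at most $4r^4\mu N$ active lines.
\end{Lem}
\begin{proof}
Let $(\hat A,\hat B)$ be a generic block pair of rank $r$. We replace $\hat B$ by $B$, and then $\hat A$ by $A$.

Apply Theorem \ref{t2} to the column system of $\hat A$, with $X_j=\hat B_j^\top$. Here $h\le dm$, and $\delta=0$ by regularity. As $B$ is generic, the matrices $P$ that occur in flexes of $(\hat A,B)$ form a space of dimension at most $2pdm\mu$ modulo the matrices $\hat A\Gamma$. By (F2), $P$ determines $Q$ in such a flex. So the flexes of $(\hat A,B)$ have dimension at most $2pdm\mu$ modulo the trivial ones.

Next apply Theorem \ref{t2} to the row system of $B$, with $X_i=\hat A_i$. Now $h\le n$, and we have just shown that $\delta\le2pdm\mu$. The number of critical rows is therefore at most
$$r^2(2p^2m\mu+2pn\mu)\le2r^4\mu N .$$

Let $i$ be a row that is not critical. Then $K_{\{i\}}(A)=K_\emptyset(A)$. The space $K_{\{i\}}(A)$ has a basis defined over the field generated by the entries of $B$ and of the rows of $A$ other than $A_i$. For each basis vector $v$, we have $\sum_aA_{ia}v_a\in W_i$. The entries of $A_i$ are algebraically independent over that field, and $W_i$ is defined over it. Hence $v_a\in W_i$ for every $a$. This is (\ref{passive}), so row $i$ is passive.

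Thus at most $2r^4\mu N$ rows are active. The same argument applies to the columns.
\end{proof}

The bound in Lemma \ref{l3} grows with $N$. To obtain a result that is independent of $N$, we show that the passive lines can be replaced by a few fully observed rectangles. We need a counting fact, which is a special case of Whiteley's theorem on scene analysis \cite{Wh89}.

\begin{Lem}\label{l4}
Let $B$ be a generic $p\times t$ matrix. Let $T_1,\dots,T_k$ be sets of $p+1$ columns, where $k>t$. Then there are indices $a\ne b$ with the following property. Whenever $Q_j=-\Gamma_cB_j$ for all $c$ and all $j\in T_c$, we have $\Gamma_a=\Gamma_b$.
\end{Lem}
\begin{proof}
Choose a minimal nonempty set $\FF$ of indices such that $U=\bigcup_{c\in\FF}T_c$ has fewer than $|\FF|+p$ elements. Then $|\FF|\ge2$. Remove one index to obtain $\FF'$. By minimality, any $j\ge1$ of the sets indexed by $\FF'$ cover at least $j+p$ columns. In particular, these sets together cover $U$, and $|U|=|\FF'|+p$.

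Each $T_c$ supports a linear dependence $w_c$ among the columns of $B$, unique up to scale and given by cofactors. We claim that the $w_c$ with $c\in\FF'$ are independent. Let $H$ be an $\FF'\times U$ matrix with generic entries in the positions $(c,j)$, $j\in T_c$, and zeros elsewhere. By Hall's theorem, all maximal minors of $H$ are nonzero. So a $p\times|U|$ matrix $B'$ whose rows span $\ker H$ also has nonzero maximal minors. Its dependences on the sets $T_c$ are the rows of $H$, which are independent. The claim holds for $B'$, hence for generic $B$.

These $|U|-p$ vectors therefore span all dependences among the columns of $B$ in $U$. Since $Qw_c=0$, there is one $\Gamma$ with $Q_j=-\Gamma B_j$ on $U$. Then $\Gamma_c=\Gamma$ for all $c\in\FF$.
\end{proof}

\begin{Lem}\label{l5}
Suppose that a mask with $N$ lines is block regular and has $\rho_\C<p$. Then there is a mask with the same two properties and at most $4r^4(2r+1)^2\mu N$ lines.
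\end{Lem}
\begin{proof}
Let $\Omega$ be the mask, and let $(A,B)$ and $\Phi$ be as above.

(1) We first enlarge $\Omega$. Let $\GG$ be the set of distinct linear maps $\gamma:\Phi\to\C^{p\times p}$ defined by passive lines. For $\gamma\in\GG$, let
$$S_\gamma=\{i:P_i=A_i\gamma(P,Q)\hbox{ on }\Phi\},\qquad T_\gamma=\{j:Q_j=-\gamma(P,Q)B_j\hbox{ on }\Phi\}.$$
By (F2) and the definition of a passive line, one of these two sets has at least $r$ elements. Add $r$ new rows to $S_\gamma$ and $r$ new columns to $T_\gamma$, using different new lines for different $\gamma$. Extend $(A,B)$ generically. We call the enlarged rectangle $S_\gamma\times T_\gamma$ a \emph{body}. Let $\Omega'$ be the union of $\Omega$ and all the bodies.

The mask $\Omega'$ has at most $(2r+1)N$ lines. It is block regular by (F4): if $T_\gamma$ has at least $r$ old columns, we add the new rows first, and otherwise we add the new columns first. Every flex in $\Phi$ extends to $\Omega'$, by using the trivial flex with matrix $\gamma(P,Q)$ on body $\gamma$. The same order of adding lines shows that the extension is unique. So $\Phi$ is also the space of flexes of $\Omega'$.

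(2) Call a line of $\Omega'$ \emph{private} if it belongs to exactly one body, and all its observed positions lie in that body. The new lines are private. We claim that every old line that is passive in $\Omega'$ is private.

Let $i$ be such a row. It is also passive in $\Omega$, with the same map $\gamma$. So $\gamma\in\GG$ and $i\in S_\gamma$. If $i\in S_{\gamma'}$, then (\ref{passive}) on the new columns of $\gamma'$ gives $\gamma'=\gamma$. In particular, every new column observed in row $i$ belongs to $T_\gamma$. Every old column observed in row $i$ belongs to $T_\gamma$ by (\ref{passive}). This proves the claim for rows, and columns are treated in the same way.

Let $V$ be the set of lines that are not private. Applying Lemma \ref{l3} to $\Omega'$, we get
\begin{equation}\label{vbound}
|V|\le4r^4(2r+1)\mu N .
\end{equation}

(3) Delete all old private lines from $\Omega'$, and call the result $\Omega''$. It has $|V|+2r|\GG|$ lines. Each body still has at least $r$ rows and $r$ columns. By (F3), a flex of $\Omega''$ agrees with a trivial flex on each body. So it extends in exactly one way to the deleted private lines. This holds both for the generic pair of rank $p$ and for a generic block pair $(\hat A,\hat B)$ of rank $r$. Trivial flexes extend to trivial flexes. Hence $\Omega''$ is block regular and $\rho_\C(\Omega'')<p$.

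(4) We show that every body contains at least $r$ rows of $V$ or at least $r$ columns of $V$. Suppose that body $\gamma$ does not. Then there is a nonzero $\Gamma\in\C^{dr\times er}$ with $\hat A_i\Gamma=O$ for $i\in S_\gamma\cap V$ and $\Gamma\hat B_j=O$ for $j\in T_\gamma\cap V$. Put $P_i=\hat A_i\Gamma$ and $Q_j=-\Gamma\hat B_j$ on the new lines of $\gamma$, and zero on all other lines. This is a flex of $\Omega''$.

It must be trivial, and the new rows of $\gamma$ show that its matrix is $\Gamma$. Since $\Gamma\ne O$, the mask $\Omega''$ has fewer than $r$ rows and fewer than $r$ columns apart from the new lines of $\gamma$. By (F2), it then has no line outside body $\gamma$. So $\Omega''$ is fully observed, which contradicts $\rho_\C(\Omega'')<p$.

(5) Consider the bodies with at least $r$ columns in $V$, and choose $p+1$ such columns in each. The maps $\gamma$ are distinct. By Lemma \ref{l4}, the number of these bodies is at most the number of columns in $V$. The same holds for rows. By (4), $|\GG|\le|V|$. Thus $\Omega''$ has at most $(2r+1)|V|$ lines, and (\ref{vbound}) completes the proof.
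\end{proof}

\begin{Thm}\label{t3}
Suppose that $\Omega$ has a regular block pair of rank $r\ge2$, of any type. Then $\rho_\R(\Omega)\ge q$ for every integer $q\le r+1-6\sqrt{r\ln r}$. In particular, $\rho_\R(\Omega)\ge r-6\sqrt{r\ln r}$.
\end{Thm}
\begin{proof}
We may assume that $q\ge1$. Then $r\ge36\ln r$, which implies $r>36$. Take
$$\ell=\big\lceil\sqrt{7r\ln r}\,\big\rceil,\qquad p=r-1-2\ell .$$
Since $(6-2\sqrt7)\sqrt{r\ln r}\ge4$, we have $p\ge r-3-2\sqrt{7r\ln r}\ge q$. Also $\mu\le r^{-7}$, so that
$$4r^4(2r+1)^2\mu\le36/r<1 .$$
Suppose that some block regular mask has $\rho_\C<p$, and take one with the fewest lines. Lemma \ref{l5} gives one with fewer lines, a contradiction. Hence $\rho_\R(\Omega)=\rho_\C(\Omega)\ge p\ge q$.
\end{proof}

Lemma \ref{l0}, Theorem \ref{t3} and the inequality $\rho_\R\le\rho_\K$ prove (\ref{e0}).

\section{Unique Completion and A Deterministic Test}

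\subsection{Unique Completion}

Giving up one more unit of rank turns local determination into uniqueness. This principle is known in rigidity theory \cite{Jo17}, and the tangent space argument below is due to Connelly \cite{Co05}.

\begin{Prop}\label{p2}
Let $1\le q<\rho_\R(\Omega)$, and let $(A,B)$ be a generic real or complex pair of rank $q$. Then $AB$ is the only complex matrix of rank at most $q$ with its entries on $\Omega$.
\end{Prop}
\begin{proof}
Consider the row system (\ref{rowsys}) of $B$, with $p=q$. We first show that $\kappa_{\{i\}}=0$ for every $i$. Let $A^+$ be a generic $m\times(q+1)$ matrix. The space $\TT(A^+,B)$ is contained in the tangent space of a generic pair of rank $q+1$. So all flexes of $(A^+,B)$ are trivial. Let the columns of $Y\in\C^{(q+1)\times q}$ be a basis of $\ker A_i^+$. If $v\in K_{\{i\}}(A^+Y)$, then $Yv$ satisfies all the constraints given by $A^+$. Hence $v=0$.

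Now let $F(A,B)=(AB)_\Omega$, and suppose that $F(A',B')=F(A,B)$, where $A'$ has $q$ columns. By genericity, the image of the differential of $F$ at $(A,B)$ is the whole tangent space at $F(A,B)$ of the Zariski closure of the image of $F$. It therefore contains the image of the differential at $(A',B')$.

Let $y$ be a row of $B'$, and let $\mathbf e_i$ be the $i$th unit column. Then $(\mathbf e_iy)_\Omega=(PB+AQ)_\Omega$ for some $P$ and $Q$. The class of $Q$ lies in $K_{\{i\}}(A)=\{0\}$, so $Q=\Gamma B$. Row $i$ now shows that $[y]\in W_i$. This holds for every $i$. Hence $([y],0,\dots,0)\in K_\emptyset(A)=\{0\}$.

Thus $B'=GB$ for some $G$, and $((A'G-A)B)_\Omega=O$. By (F2), $A'G=A$. Therefore $A'B'=AB$.
\end{proof}

Almost every real pair is generic. So Lemma \ref{l0}, Theorem \ref{t3} and Proposition \ref{p2} give the second assertion of Theorem \ref{main}. The proof of that theorem is complete.

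\subsection{A Deterministic Test}

Theorem \ref{t3} allows blocks of any size, and large blocks can be chosen explicitly. The use of such blocks to test masks is taken from \cite{BCDZ25}. The Wronskian argument below is that of Guruswami and Kopparty \cite{GK16}. What Theorem \ref{t3} adds is the lower bound on $\rho_\R$.

\begin{Cor}\label{c1}
There is a deterministic algorithm, with running time polynomial in $m+n$, which computes an integer $\hat r\ge0$ such that $\rho_\R(\Omega)\le\hat r+1$ and, if $\hat r\ge2$, $\rho_\R(\Omega)\ge\hat r-6\sqrt{\hat r\ln\hat r}$.
\end{Cor}
\begin{proof}
Put $e=m^2$ and $d=m^3n$. For $1\le r\le\min\{m,n\}$, let $\hat A$ and $\hat B$ be the matrices $(2^{ab})_{a,b\ge0}$ of sizes $dm\times dr$ and $er\times en$. Let $\hat r$ be the largest $r$ for which this block pair is regular, or $0$ if there is none. Finding $\hat r$ requires only the ranks of integer matrices of polynomial size and bit length. The lower bound is Theorem \ref{t3}. It remains to show that the pair of rank $r$ is regular when $\rho_\R(\Omega)=r+1\ge2$.

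Consider any subspaces $W_i\subseteq L$ with $f(M)\ge(r+1)\dim M$ for all $M$, and suppose that $d\ge(r+1)\dim L$. We claim that $\hat A_iv\in W_i^d$ for all $i$ implies $v=0$. Regard $v\ne0$ as a polynomial $v(z)$ of degree less than $dr$. Let $M$ be the span of its coefficients, and $k=\dim M$. In a basis of $M$, form
$$\omega(z)=\det\big(v(z),v(2z),\dots,v(2^{k-1}z)\big).$$
We may choose the basis so that the coordinates of $v$ have distinct degrees. The leading coefficient of $\omega$ is then a nonzero multiple of a Vandermonde determinant, so $\omega\ne0$. Its degree is less than $kdr$. At each point $z=2^{d(i-1)+a}$ with $0\le a\le d-k$, all the columns lie in $M\cap W_i$. So $\omega$ has at least $(d-k+1)f(M)\ge(d-k+1)(r+1)k\ge kdr$ zeros, counted with multiplicity. This contradiction proves the claim. The same claim holds for $\hat B^\top$, with $e$ in place of $d$.

Let $(A,B)$ be a generic pair of rank $r+1$. By the count (\ref{count}), the column system of $A$ satisfies $f(M)\ge(r+1)\dim M$. It has dimension at most $m$. The claim and (F2) show that all flexes of $(A,\hat B)$ are trivial. Hence the row system of $\hat B$ satisfies the same inequality. It has dimension at most $en$. The claim and (F2) now show that $(\hat A,\hat B)$ is regular.
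\end{proof}

By (\ref{e0}), the same number $\hat r$ also approximates $\rho_\Q(\Omega)$ to first order.

\section{Concluding Remarks}

Quaternion multiplication can determine missing entries that real and complex models of the same rank leave free. However, on every mask the gain in identifiable rank is of lower order, and no other finite dimensional associative algebra with identity does better than this bound.

These statements concern the identifiability of matrices of exactly low rank. They apply to any regular quaternion pair, including one whose product is pure. They do not compare how well the different models approximate natural images. Nor do they cover models that impose purity on the unknown entries, which the LRQD model does not do.

We have not determined the true order of the gap. Theorem \ref{t1} shows that $\rho_\Q-\rho_\R$ can be positive, and Theorem \ref{main} bounds it by $6\sqrt{\rho_\Q\ln\rho_\Q}$ for $\rho_\Q\ge2$. We do not know whether it can be arbitrarily large.

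\end{document}
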